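\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pnull}{\mathbb{P}_0}
\newcommand{\Palt}{\mathbb{P}_1}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\alg}{\textsc{Peel}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Finding Planted Subnetworks Associated with Survival:\\ A Golden-Ratio Exponent for Recovery and for Low-Degree Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hansen and Vandin introduced the Planted Subnetwork Model to analyze the search for genes whose mutations are jointly associated with survival. In this model $k$ out of $n$ genes have unnormalized log-rank statistic at least $cm$ on $m$ patients, each of them contributes at least $c'm/k$, and all other genes mutate independently. We ask how the strength $c$ of the association governs the number of patients that an efficient search needs.

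Let $\varphi=(1+\sqrt5)/2$. For fixed $c$ and $c'$, we recover the planted genes in polynomial time from $O(k^{\log_\varphi(1/c)+C}\ln n)$ patients, where $C$ is an absolute constant. With time $m\,n^{O(k^\theta)}$, for $0\le\theta\le1$, the exponent of $k$ drops to $(1-\theta)\log_\varphi(1/c)+C$. We prove a lower bound for low-degree tests that matches these exponents up to an additive absolute constant. It holds for small $c$, $c'\le c$ and large $k$, on every network with a vertex whose degree is a large enough power of $k$. It is not a lower bound for all algorithms. The golden ratio comes from a result of independent interest: over all choices of marginals, the worst error with which $t$-wise independence fools a conjunction is $\Theta(\varphi^{-t})$. To our knowledge this error was previously known only as $2^{-\Theta(t)}$.
\end{abstract}

\section{Introduction}

Different patients with the same cancer often carry mutations in different genes of one pathway. An effect on survival can therefore be plain for a group of genes and invisible for each member. Hansen and Vandin~\cite{HV} search for such groups in an interaction network. They score a set of genes by the log-rank statistic, comparing the patients who have a mutation in the set with those who have none. Maximizing their score over connected sets of $k$ genes is NP-hard, and they propose the algorithm NoMAS, which is based on color-coding~\cite{AYZ}.

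To explain when the search succeeds, they define the \emph{Planted Subnetwork Model}. A connected set $\D$ of $k$ \emph{driver} genes has score at least $cm$, where $m$ is the number of patients, and removing any one driver lowers the score by at least $c'm/k$. The remaining genes, the \emph{passengers}, mutate independently of everything else. The guarantee stated in~\cite{HV} is that NoMAS finds $\D$ from $O(k^5\ln n)$ patients, in time exponential in $k$.

In that bound the effect size $c$ is a constant that affects only the leading factor. However, the model allows arbitrary dependence among the drivers, and the log-rank statistic gives patients weights of both signs. The association can then cancel on every small subset of $\D$. This raises two questions. How many genes must be examined together before an association of strength $c$ is certain to show? And what does this cost in patients?

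\subsection{Our Contribution}

We show that the effect size determines the \emph{exponent} of $k$. Throughout, $\varphi=(1+\sqrt5)/2$, the score is the unnormalized statistic as in the model of~\cite{HV}, and $c,c'$ are fixed.

First, we solve the underlying extremal problem. If some events are $t$-wise independent, the probability that none occurs can differ from its value under full independence. We prove that the largest possible difference is $\Theta(\varphi^{-t})$ (Theorem~\ref{thm:fool}). Hence the amount of independence that fools all conjunctions with error $\varepsilon$ is $\log_\varphi(1/\varepsilon)+O(1)$.

Second, we give an algorithm, \alg, that recovers $\D$ with high probability on every instance of the model (Theorem~\ref{thm:alg}). It examines $t\le\log_\varphi(1/c)+O(1)$ genes at a time, runs in time polynomial in $n$, $m$ and $k$, and needs $O(k^t(k+\ln n))$ patients. By examining blocks of $s$ genes in place of single genes, it trades time for patients: $O(k(k/s)^{t-1}(k+s\ln n))$ patients suffice in time $m\,n^{O(ts)}$.

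Third, we prove a corresponding lower bound for low-degree tests (Theorem~\ref{thm:low}). Let $c$ be small, $c'\le c$ and $k$ large, and let the network have a vertex of degree $\Delta\ge k^{K}$, for a constant $K=K(c)$. There are planted instances that no polynomial of degree at most $3s\ln\Delta/(4\ln m)$ separates from noise when
\[
Kk\ln\Delta\le m\le\tfrac14\,k(k/s)^{r-1}\ln\Delta,\qquad\text{where } r\ge\log_\varphi(1/c)-O(1).
\]
Exhaustive search separates them throughout this range. For $s=\lceil k^\theta\rceil$, the exponent of $k$ in both the upper and the lower bound is $(1-\theta)\log_\varphi(1/c)$, up to an additive absolute constant.

For small $c$ our exponents exceed the exponent $5$ stated in~\cite{HV}. There is no conflict, because that guarantee needs an assumption that is not among the conditions of the model. We explain this in Section~\ref{sec:nomas}.

\subsection{Related Work}

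The model is from~\cite{HV}, whose journal version is~\cite{AHV}. Another algorithm for the search problem is given in~\cite{Sarkar}, and \cite{HUV} analyzes a related problem for two groups of samples under a generative model. We know of no earlier computational lower bound in the Planted Subnetwork Model.

Even et al.~\cite{EGLNV} proved that $t$-wise independence fools conjunctions with error $2^{-\Omega(t)}$; see also~\cite{CRS}. Parity shows that the error can be $2^{-t-1}$. For identically distributed bits, Benjamini, Gurel-Gurevich and Peled~\cite{BGP} bound the probability of a conjunction using squares of orthogonal polynomials. Peled, Yadin and Yehudayoff~\cite{PYY} give nearly matching lower bounds when $t$ is much smaller than the variance of the number of events, and~\cite{BEKK} gives exact expressions in certain ranges. Our extremal example has variance about $t/\sqrt5$, outside the range in which the bounds of~\cite{PYY} are tight. Our upper bound multiplies a Bonferroni polynomial by a square of the kind used in~\cite{BGP}. Related degree bounds are known up to constant factors for $\ell_1$ approximation of disjunctions under product distributions~\cite{BOW,FK} and for min-wise hashing~\cite{PT,CHLW}.

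Our lower bound uses the low-degree method~\cite{Hopkins}, with degree counted by samples as in~\cite{BBHLS}; see~\cite{CGHWZ} for its use in group testing. Building a hard instance from a bounded function orthogonal to low-degree polynomials is an idea from agnostic learning~\cite{DFTWW}. Sample sizes of the form $k^r$, with $r$ the lowest informative degree, also occur in sparse single-index models~\cite{CWLYW}, and a similar trade-off between time and samples is known for sparse PCA~\cite{DKWB}. The new ingredients here are the determination of the worst $r$ as a function of $c$, and an algorithm that attains it, up to an additive constant, under arbitrary dependence among the drivers. Low-degree bounds are only evidence of hardness: the general conjectures linking them to running time have counterexamples~\cite{BHJK,Mao}.

\section{Methods and Algorithms}

Section~\ref{sec:problem} defines the problem and states the extremal result. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} gives its guarantee. Complete proofs are in the Appendix.

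\subsection{Computational Problem}
\label{sec:problem}

Patients $1,\dots,m$ are ordered by increasing survival time, without ties. Let $z_i=0$ if patient $i$ is censored and $z_i=1$ otherwise. The \emph{weight} of patient $i$ is
\[
w_i=z_i-\sum_{j\le i}\frac{z_j}{m-j+1}.
\]
The $n\times m$ binary matrix $M$ records which genes are mutated in which patients. As shown in~\cite{HV}, the unnormalized log-rank statistic $V(S)$ of a set $S$ of genes is the total weight of the patients with a mutation in $S$. We use three properties of the weights:
\begin{equation}\label{eq:weights}
w_i\le1,\qquad \sum_i w_i=0,\qquad \sum_i w_i^2\le m .
\end{equation}
The first is clear. For the others, write $w=\sum_j z_ju_j$ with $u_j=e_j-\mathbf 1_{[j,m]}/(m-j+1)$. The vectors $u_j$ have coordinate sum zero and norm at most $1$, and they are pairwise orthogonal.

\paragraph{The Planted Subnetwork Model~\cite{HV}.} The constants $c,c'$ lie in $(0,1]$. There is a set $\D$ of $k$ genes, connected in a given network, such that:
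\begin{enumerate}
\item[i)] $V(\D)\ge cm$;
\item[ii)] $V(\D)-V(\D\setminus\{g\})\ge c'm/k$ for every $g\in\D$;
\item[iii)] $V(\{g\})>0$ for every $g\in\D$;
\item[iv)] each $g\notin\D$ is mutated in each patient with an unknown probability $p_g$, independently of all other entries of $M$ and of the survival data.
\end{enumerate}
The survival data and the rows of $\D$ are otherwise arbitrary. The problem is to find $\D$, given $M$, the survival data, the network, $k$, $c$ and $c'$.

By~\eqref{eq:weights}, condition i) says that the patients with no mutation in $\D$ have total weight at most $-cm$. The association can hide from small sets of genes only if the probability of having no mutation can change while all low-order marginals stay the same. We therefore define
\[
\varepsilon_t=\sup\Bigl|\Pr(y_1=\dots=y_J=0)-\prod_{l=1}^J\Pr(y_l=0)\Bigr|,
\]
where the supremum is over all $J$ and all $t$-wise independent bits $y_1,\dots,y_J$, with arbitrary marginals.

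\begin{theorem}\label{thm:fool}
There are absolute constants $\gamma_0,C_0>0$ such that $\gamma_0\varphi^{-t}\le\varepsilon_t\le C_0\varphi^{-t}$ for every $t\ge1$.
\end{theorem}

The same statement holds for combinatorial rectangles, by taking $y_l$ to indicate that coordinate $l$ leaves its allowed set. The two halves of the theorem follow from Lemmas~\ref{lem:robust} and~\ref{lem:witness} below.

\subsection{Algorithm}
\label{sec:alg}

A passenger has the same mutation rate in any group of patients that is defined by survival and by other genes. \alg\ looks for genes that violate this. It then sets aside the patients in whom those genes are mutated, and repeats.

Let $C_1$ and $K_t$ be the constants of Lemma~\ref{lem:robust} below, and let $t\ge2$ be the least integer with $C_1\varphi^{-(t-1)}\le c/12$. For a block size $1\le s\le k$, put
\begin{equation}\label{eq:params}
\delta=\min\Bigl\{1,\frac{c}{12K_t}\Bigr\},\qquad \eta=\frac{\delta}{4t},\qquad \beta=\eta\,\frac{c'}{k}\Bigl(\frac{c's}{2k}\Bigr)^{t-1}.
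\end{equation}
Define two measures on sets $Z$ of patients by
\[
\mu^+(Z)=\frac1m\sum_{i\in Z}\max(w_i,0),\qquad
\mu^-(Z)=\frac1m\sum_{i\in Z}\min\bigl(\max(-w_i,0),\,1/c\bigr).
\]
Let $M_g$ be the set of patients in whom $g$ is mutated, and let $\hat p_g=|M_g|/m$.

A \emph{pattern} consists of a set $U$ of at most $2(s-1)$ genes and at most $t-1$ \emph{blocks} of $s$ genes each. Given a set $F$ of genes, the pattern \emph{selects} the patients who have no mutation in $F\cup U$ and at least one mutation in every block. A gene $g\notin F$ is \emph{flagged} if some pattern not involving $g$ selects a set $Z$ such that, for $\mu=\mu^+$ or $\mu=\mu^-$,
\begin{equation}\label{eq:flag}
\bigl|\mu(Z\cap M_g)-\hat p_g\,\mu(Z)\bigr|>\eta\,\hat p_g\,\mu(Z)+\beta .
\end{equation}
\alg\ starts with $F=\emptyset$. In each round it adds all flagged genes to $F$. It returns $F$ when $|F|\ge k$ or when no gene is flagged.

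\subsection{Analysis of \alg}
\label{sec:analysis}

Passengers are unlikely to be flagged. The main point is that some driver is always flagged as long as $F\ne\D$. Otherwise the remaining drivers, grouped into blocks, would be nearly $t$-wise independent under both $\mu^+$ and $\mu^-$, with the same marginals. The following stable form of the upper bound in Theorem~\ref{thm:fool} shows that this contradicts conditions i) and ii).

\begin{lemma}\label{lem:robust}
There are an absolute constant $C_1$ and constants $0<K_1\le K_2\le\cdots$ with the following property. Let $t\ge1$, let $\mu$ be a finite nonnegative measure on $\{0,1\}^J$, let $\alpha,q_1,\dots,q_J\in[0,1]$, and let $\delta\ge0$. Write $q_T=\prod_{l\in T}q_l$. Suppose that
\[
\bigl|\mu(y_l=1\text{ for all }l\in T)-\alpha q_T\bigr|\le\delta q_T\qquad\text{whenever } 0\le|T|\le t.
\]
Then $\bigl|\mu(y=0)-\alpha\prod_l(1-q_l)\bigr|\le C_1\varphi^{-t}+K_t\delta$.
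\end{lemma}

\begin{theorem}\label{thm:alg}
The integer $t$ is at most $\log_\varphi(1/c)+C$ for an absolute constant $C$. There is $K=K(c,c')$ such that the following holds for every instance of the Planted Subnetwork Model and every $1\le s\le k$. If
\[
m\ge K\,k\,(k/s)^{t-1}(k+s\ln n),
\]
then \alg\ returns $\D$ with probability at least $1-1/n$. It performs $O\bigl(tskm\,(n+1)^{(t+1)s-1}\bigr)$ arithmetic operations, which is $O(tkm\,(n+1)^t)$ for $s=1$.
\end{theorem}

The algorithm and its analysis use neither the network nor condition iii).

\section{Results}

We now turn to hard instances of the model. The results of this section are mathematical, and we report no experiments. Section~\ref{sec:low} gives the lower bound, and Section~\ref{sec:nomas} returns to NoMAS.

\subsection{Instances that are hard for low-degree tests}
\label{sec:low}

The construction rests on a bounded function of the number of mutated drivers. It is uncorrelated with every set of fewer than $r$ genes, yet it distinguishes no mutation from one mutation. Write $|x|$ for the number of ones in $x$.

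\begin{lemma}\label{lem:witness}
There are absolute constants $\gamma>0$ and $r_0\ge2$ such that the following holds for all $r\ge r_0$ and all $\kappa\ge\kappa_0(r)$. Let $x\in\{0,1\}^\kappa$ have independent coordinates of mean $p=r/(\sqrt5\,\kappa)$, and let $\pi_j=\Pr(|x|=j)$. There is $\psi:\{0,\dots,\kappa\}\to[-1,1]$ such that
\[
\E\Bigl[\psi(|x|)\prod_{l\in T}x_l\Bigr]=0\ \text{ for all }|T|<r,\qquad
\pi_0\psi(0)\le-\gamma\varphi^{-r},\qquad \pi_1\psi(1)\ge\gamma\varphi^{-r}.
\]
\end{lemma}

As $\kappa\to\infty$, our $\psi(j)$ tends to a multiple of the Bessel derivative $J'_{j-r-1}(2r/\sqrt5)$. The golden ratio is the modulus of the saddle point in its contour integral.

A statistic has \emph{order} $d$ if it is a sum of functions of $M$, each depending on the columns of at most $d$ patients. Every polynomial of degree $d$ in the entries of $M$ has order $d$. The functions may depend arbitrarily on the network and the survival data.

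\begin{theorem}\label{thm:low}
There are absolute constants $c_0,C>0$ such that for every $0<c\le c_0$ there are an integer $r\ge\max\{2,\log_\varphi(1/c)-C\}$ and a constant $K=K(c)$ with the following property. Let $k\ge K$, let the network have a vertex $v$ of degree $\Delta\ge k^K$, and let $m\ge Kk\ln\Delta$ be even. Call $v$ together with any $k-1$ of its neighbors a \emph{star}. There are survival data and distributions $\Pnull,\Palt$ on mutation matrices such that:
\begin{enumerate}
\item[a)] Under $\Palt$ a random star $\D$ is planted. Condition iv) holds, and conditions i)--iii) hold with $c'=c$ with probability at least $1-1/k$.
\item[b)] Under $\Pnull$, with probability at least $1-1/k$, no star has score $cm$ or more.
\item[c)] Let $1\le s\le k$ be an integer with $m\le\frac14k(k/s)^{r-1}\ln\Delta$. Then every statistic $\tau$ of order $d\le 3s\ln\Delta/(4\ln m)$ satisfies
\[
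\bigl|\E_{\Palt}\tau-\E_{\Pnull}\tau\bigr|\le2\Delta^{-1/4}\sqrt{\mathbf{Var}_{\Pnull}\tau}.
\]
\end{enumerate}
\end{theorem}

By a) and b), any algorithm that recovers $\D$ distinguishes $\Palt$ from $\Pnull$: we check whether its output is a star of score at least $cm$. Exhaustive search also distinguishes them, so the data contain enough information.

For an example, let $\Delta=n-1$, let $n$ be a fixed large power of $k$, and take $s=\lfloor k^{1/(r-1)}\rfloor$. With up to $\frac14k^{r-1}\ln\Delta$ patients, even statistics of order $n^{\Omega(1)}$ fail. With $O(k^{t+1})$ patients, \alg\ succeeds in polynomial time. The difference $t-r$ is bounded by an absolute constant.

\subsection{Comparison with NoMAS}
\label{sec:nomas}

The proof sketch of Theorem~4 in~\cite{HV} uses that each driver raises the score of \emph{every} subset of the other drivers by $\Omega(m/k)$. Conditions i)--iii) do not imply this, because weights can be negative. Without it the guarantee fails, however many patients there are.

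\begin{proposition}\label{prop:nomas}
There are absolute constants $c,c'>0$ such that, for all $n\ge4$ and all large $m$ divisible by $24$, the model has an instance with $k=3$ on the complete graph with the following properties. The set $\D$ is the unique maximizer of $V$ among sets of three genes, and an iteration of NoMAS with score $V$ finds $\D$ with probability at most $3(2/3)^{n-3}$.
\end{proposition}

\section{Conclusion}

In the Planted Subnetwork Model an association of strength $c$ can hide from groups of about $\log_\varphi(1/c)$ genes, and from no substantially larger groups. This number is, up to an additive constant, the exponent of $k$ in the sample size of our polynomial-time algorithm and in our lower bound for low-degree tests. For fixed $c$ and $c'$, exponential dependence on $k$ is not needed.

Several questions remain. We have not optimized the constants, and our bounds are not meant for cohorts of current size. It would be interesting to find the exact exponent for each pair $(c,c')$, and to derive the lower bound from a standard hardness assumption. The lower bound also needs a vertex of large degree. Some such condition is necessary, since networks of bounded degree have only $2^{O(k)}n$ connected sets of size $k$, and intermediate degrees are open. Finally, \alg\ relies on the independence of passengers, which fails when mutation rates vary between patients.

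\appendix
\section*{Appendix}

\section{Proofs for the extremal problem}

\subsection{Upper bound}

We first construct polynomials that sandwich the indicator of $0$ under a Poisson law. Their free parameters are chosen so that the error bound does not depend on the mean.

\begin{lemma}\label{lem:poly}
There are absolute constants $t_0,C_2$ such that the following holds for all $t\ge t_0$, $\lambda>0$ and $\sigma\in\{\pm1\}$. There is a polynomial $Q$ of degree at most $t$ with $Q(0)=1$, with $\sigma Q(j)\ge0$ for all integers $j\ge1$, and with
\[
\sum_{j\ge1}e^{-\lambda}\frac{\lambda^j}{j!}\,|Q(j)|\le C_2\varphi^{-t}.
\]
The coefficients of $Q$ are bounded in terms of $t$ alone.
\end{lemma}

\begin{proof}
Let $b=\lfloor t/\sqrt5\rfloor$, and choose $a\in\{t-2b,\,t-2b+1\}$ with $(-1)^{a-1}=\sigma$. Put $\nu=(b-a)/2$, which need not be an integer. Since $\sqrt5-2=\varphi^{-3}$ and $(3-\sqrt5)/2=\varphi^{-2}$,
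\begin{equation}\label{eq:ratios}
a/b=\varphi^{-3}+O(1/t),\qquad \nu/b=\varphi^{-2}+O(1/t),\qquad 3a+4\nu=a+2b\ge t.
\end{equation}
In particular $a$, $b$ and $\nu$ are positive and of order $t$ when $t\ge t_0$.

The Charlier polynomial
\[
P(y)=\sum_{l=0}^b\binom bl(-\lambda)^{-l}\,y(y-1)\cdots(y-l+1)
\]
satisfies $\E P(Y)^2=b!/\lambda^b$ when $Y$ is Poisson with mean $\lambda$~\cite[\S2.81]{Szego}. If $G$ has the Gamma distribution with shape $a$ and scale $1$, then
\begin{equation}\label{eq:gamma}
P(-a)=\sum_{l=0}^b\binom bl\lambda^{-l}\,a(a+1)\cdots(a+l-1)=\E(1+G/\lambda)^b .
\end{equation}
Define
\[
Q(j)=\frac{P(j-a)^2}{P(-a)^2}\prod_{l=1}^{a-1}\Bigl(1-\frac jl\Bigr).
\]
Its degree is $a-1+2b\le t$, and $Q(0)=1$. By~\eqref{eq:gamma}, $\binom bl\lambda^{-l}\le P(-a)$ for every $l$, so the coefficients of $Q$ are bounded independently of $\lambda$. The product vanishes for $1\le j<a$ and equals $\sigma\binom{j-1}{a-1}$ for $j\ge a$, which gives the sign condition.

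For $j=y+a$ with $y\ge0$ we have
\[
\frac{\lambda^j}{j!}\binom{j-1}{a-1}=\frac{\lambda^y}{y!}\cdot\frac{\lambda^a}{(a-1)!\,(y+a)}\le\frac{\lambda^y}{y!}\cdot\frac{\lambda^a}{a!}.
\]
The sum in the statement is therefore at most
\begin{equation}\label{eq:err}
\frac{\lambda^a}{a!}\cdot\frac{b!}{\lambda^b\,P(-a)^2}=\frac{b!}{a!}\,\bigl(\lambda^\nu P(-a)\bigr)^{-2}.
\end{equation}
The weighted AM--GM inequality, with weights $\nu/b$ and $1-\nu/b=(a+\nu)/b$, gives
\[
(1+u)^b\ge\frac{b^b}{\nu^\nu(a+\nu)^{a+\nu}}\,u^\nu\qquad(u>0).
\]
We apply it with $u=G/\lambda$ in~\eqref{eq:gamma}. The mean $\lambda$ cancels, and Stirling's formula yields
\[
\lambda^\nu P(-a)\ge\frac{b^b}{\nu^\nu(a+\nu)^{a+\nu}}\cdot\frac{\Gamma(a+\nu)}{\Gamma(a)}=\Theta\Bigl(\frac{b^b\,e^{-\nu}}{\nu^\nu a^a}\Bigr).
\]
Likewise $b!/a!=\Theta(b^ba^{-a}e^{-2\nu})$. The square-root factors cancel in both estimates because $a$, $a+\nu$ and $b$ have the same order. Since $b=a+2\nu$, the bound~\eqref{eq:err} is $O\bigl((a/b)^a(\nu/b)^{2\nu}\bigr)$. By~\eqref{eq:ratios} this is $O(\varphi^{-3a-4\nu})=O(\varphi^{-t})$.
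\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
The total mass of $\mu$ is at most $1+\delta$, so the case $t<t_0$ is covered by taking $C_1$ large and $K_1\ge1$. If some $q_l=1$, then $\mu(y=0)\le\mu(y_l=0)\le2\delta$ and we are done. Coordinates with $q_l=0$ vanish $\mu$-almost everywhere and can be deleted. We may thus assume that $J\ge1$ and $0<q_l<1$ for all $l$.

Put $\lambda_l=-\ln(1-q_l)$ and $\lambda=\sum_l\lambda_l$, so that $\prod_l(1-q_l)=e^{-\lambda}$. Let $Y_l$ be a Poisson variable of mean $\lambda_l$ conditioned to be positive. Take the $Y_l$ independent of each other and of $y$, and extend $\mu$ accordingly. Set $N=\sum_ly_lY_l$. Then $N=0$ exactly when $y=0$. If the $y_l$ were independent with means $q_l$, then $N$ would be Poisson with mean $\lambda$.

By Vandermonde's identity, $\int\binom Nj\,d\mu$ is a linear combination of the quantities $\mu(y_l=1\text{ for all }l\in T)$ with $|T|\le j$. The coefficients are nonnegative and do not depend on $\mu$. Comparing with the independent case gives
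\begin{equation}\label{eq:moments}
\Bigl|\int\binom Nj\,d\mu-\alpha\frac{\lambda^j}{j!}\Bigr|\le\delta\,\frac{\lambda^j}{j!}\qquad(0\le j\le t).
\end{equation}

Suppose first that $\lambda\le t$. Expand a polynomial $Q$ from Lemma~\ref{lem:poly} in the basis $\binom Nj$. By~\eqref{eq:moments}, $\int Q(N)\,d\mu$ is within $K_t\delta$ of $\alpha$ times the Poisson expectation of $Q$, where $K_t$ depends only on $t$. That expectation is within $C_2\varphi^{-t}$ of $e^{-\lambda}$. The two choices of $\sigma$ bound $\mu(N=0)$ from above and from below, so
\[
|\mu(N=0)-\alpha e^{-\lambda}|\le C_2\varphi^{-t}+K_t\delta.
\]

Suppose now that $\lambda>t$. Given $N$, let $N'$ be binomial with parameters $N$ and $t/\lambda$. Then $N'$ satisfies~\eqref{eq:moments} with $t$ in place of $\lambda$. Hence
\[
\mu(N=0)\le\mu(N'=0)\le e^{-t}+C_2\varphi^{-t}+K_t\delta .
\]
Also $\alpha e^{-\lambda}\le e^{-t}\le\varphi^{-t}$. The lemma follows, after enlarging the constants $K_t$ to make them nondecreasing.
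\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $\lambda=r/\sqrt5$, so that $p=\lambda/\kappa$, and take $\kappa>2r$. With $\zeta=e^{\ii\theta}$, define
\[
\Psi(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^{j-r}(1-\zeta^{-2})\Bigl(\frac{1-p+p/\zeta}{1-p+p\zeta}\Bigr)^{\kappa-r+1}d\theta .
\]
The value is real, since replacing $\theta$ by $-\theta$ conjugates the integrand.

\emph{Orthogonality.} Let $N=|x|$. We have $\E\bigl[\binom Nl\zeta^N\bigr]=\binom\kappa l(p\zeta)^l(1-p+p\zeta)^{\kappa-l}$. For $l<r$, it follows that $\E\bigl[\binom Nl\Psi(N)\bigr]$ is $\binom\kappa lp^l$ times the constant term of the Laurent polynomial
\[
\zeta^{l-r}(1-\zeta^{-2})(1-p+p\zeta)^{r-1-l}(1-p+p/\zeta)^{\kappa-r+1}.
\]
Its highest power of $\zeta$ is $-1$, so the constant term is zero. By symmetry among the coordinates, $\E[\Psi(|x|)\prod_{l\in T}x_l]=0$ whenever $|T|<r$.

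\emph{Passing to the limit.} Fix $r$ and let $\kappa\to\infty$. The last factor of the integrand converges to $e^{\lambda(1/\zeta-\zeta)}$ uniformly on the unit circle. Therefore $\Psi(j)$ converges, uniformly in $j$, to
\begin{equation}\label{eq:limit}
\Psi_\infty(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^{j-r}(1-\zeta^{-2})e^{\lambda(1/\zeta-\zeta)}\,d\theta
=\frac{\ii}{\pi}\int_{-\pi}^{\pi}\sin\theta\;e^{\ii((j-r-1)\theta-2\lambda\sin\theta)}\,d\theta .
\end{equation}

\emph{A uniform bound.} We use van der Corput's lemma~\cite[Ch.~VIII, \S1.2]{Stein}: if $\Phi$ is real and $|\Phi''|\ge\Lambda$ on an interval, then on that interval
\[
\Bigl|\int h\,e^{\ii\Phi}\Bigr|=O(\Lambda^{-1/2})\Bigl(\sup|h|+\int|h'|\Bigr).
\]
For each $l\ge0$, the set where $2^{-l-1}<|\sin\theta|\le2^{-l}$ consists of four intervals on which $\sin\theta$ is monotone. On them the phase in~\eqref{eq:limit} has $|\Phi''|\ge\lambda2^{-l}$, so they contribute $O(2^{-l/2}\lambda^{-1/2})$. Summing over $l$ gives
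\begin{equation}\label{eq:sup}
\sup_j|\Psi_\infty(j)|=O(\lambda^{-1/2}).
\end{equation}

\emph{The values at $0$ and $1$.} The first integrand in~\eqref{eq:limit} is analytic for $\zeta\ne0$, so we may average it over the circle $\zeta=-\varphi e^{\ii\theta}$ instead. Since $\varphi-\varphi^{-1}=1$ and $\varphi+\varphi^{-1}=\sqrt5$, on this circle $\lambda(1/\zeta-\zeta)=\lambda\cos\theta+\ii r\sin\theta$. Thus
\[
\Psi_\infty(j)=\frac{(-\varphi)^{j-r}}{2\pi}\int_{-\pi}^{\pi}e^{\ii j\theta}\bigl(1-\varphi^{-2}e^{-2\ii\theta}\bigr)\,e^{\lambda\cos\theta}\,e^{\ii r(\sin\theta-\theta)}\,d\theta .
\]
Substitute $\theta=u/\sqrt\lambda$ and let $r\to\infty$. The bound $\cos\theta\le1-2\theta^2/\pi^2$ justifies dominated convergence, and $r(\sin\theta-\theta)\to0$ for fixed $u$. For $j\in\{0,1\}$ we obtain
\begin{equation}\label{eq:values}
\Psi_\infty(j)=(1+o(1))\,(-\varphi)^{j-r}\,(1-\varphi^{-2})\,\frac{e^\lambda}{\sqrt{2\pi\lambda}} .
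\end{equation}

Finally, set $\psi=(-1)^{r+1}\Psi/\max_{0\le j\le\kappa}|\Psi(j)|$. As $\kappa\to\infty$ we have $\pi_0\to e^{-\lambda}$ and $\pi_1\to\lambda e^{-\lambda}$. The two required inequalities now follow from~\eqref{eq:sup} and~\eqref{eq:values}, first taking $r\ge r_0$ and then $\kappa\ge\kappa_0(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fool}]
The upper bound is Lemma~\ref{lem:robust} with $\alpha=1$ and $\delta=0$. For the lower bound, apply Lemma~\ref{lem:witness} with $r=\max\{t+1,r_0\}$. The distribution with density $1+\psi(|x|)$ relative to the product measure is $t$-wise independent and has the same marginals. Its mass at $0$ differs from $\pi_0$ by at least $\gamma\varphi^{-r}$.
\end{proof}

\section{Proofs for the Planted Subnetwork Model}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The bound on $t$ follows from its definition. There are at most $k$ rounds. Each examines at most $(n+1)^{(t+1)s-1}$ pairs of a gene and a pattern, at a cost of $O(tsm)$ per pair. By~\eqref{eq:weights}, both $\mu^+$ and $\mu^-$ have total mass at most $1$. We prove two statements, which together imply the theorem.

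\medskip\noindent\emph{With probability at least $1-1/n$, no passenger is flagged for any $F\subseteq\D$.}
Let $X$ be a sum of independent variables with values in $[0,1/c]$. For $0<\epsilon\le1$ and $u>0$, Bernstein's inequality gives
\[
\Pr\bigl(|X-\E X|>\epsilon\,\E X+u\bigr)\le2e^{-c\epsilon u/3}.
\]
Fix $F\subseteq\D$, a passenger $g$, a pattern not involving $g$, and $\mu\in\{\mu^+,\mu^-\}$. The selected set $Z$ is independent of the row of $g$. We apply the inequality, with $\epsilon=\eta/4$ and $u=\beta m/4$, to $m\mu(Z\cap M_g)$ given $Z$ and to $m\hat p_g$. Except with probability $4e^{-c\eta\beta m/48}$,
\[
|\mu(Z\cap M_g)-p_g\mu(Z)|\le\tfrac\eta4p_g\mu(Z)+\tfrac\beta4,\qquad |\hat p_g-p_g|\le\tfrac\eta4p_g+\tfrac\beta4 .
\]
These imply $p_g\le\frac43\hat p_g+\frac\beta3$, and then
\[
|\mu(Z\cap M_g)-\hat p_g\mu(Z)|\le\tfrac\eta2p_g\mu(Z)+\tfrac\beta2\le\eta\hat p_g\mu(Z)+\beta .
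\]
So~\eqref{eq:flag} fails. There are at most $2^{k+1}(n+1)^{(t+1)s}$ choices of $F$, $g$, the pattern and $\mu$. By~\eqref{eq:params} and the assumption on $m$, a union bound proves the statement when $K$ is large enough.

\medskip\noindent\emph{For every $F\subsetneq\D$, some gene of $\D\setminus F$ is flagged.}
Suppose not, and fix $g\in\D\setminus F$. Let $Z_{\rm none}$ be the set of patients with no mutation in $\D$, and $Z_{\rm only}$ the set of those whose only mutation in $\D$ is in $g$. Conditions i) and ii) say that these sets have weight at most $-cm$ and at least $c'm/k$, respectively.

The truncation in $\mu^-$ removes mass at most $c/4$, by~\eqref{eq:weights} and the inequality $|w_i|-1/c\le cw_i^2/4$. Hence
\begin{equation}\label{eq:signal}
\mu^-(Z_{\rm none})-\mu^+(Z_{\rm none})\ge\tfrac34c,\qquad \mu^-(Z_{\rm only})-\mu^+(Z_{\rm only})<0 .
\end{equation}
Since weights are at most $1$, condition ii) also gives $\hat p_h\ge c'/k$ for every $h\in\D$.

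Put $B_0=\{g\}$. Split $\D\setminus(F\cup\{g\})$ into blocks $B_1,\dots,B_J$ of size $s$, where possibly $J=0$, and a remainder $U_0$ of size less than $s$. Let $y_l$ indicate that a patient has a mutation in $B_l$, and put $q_l=1-\prod_{h\in B_l}(1-\hat p_h)$. For $l\ge1$ we have $q_l\ge1-e^{-c's/k}\ge c's/(2k)$. For $T\subseteq\{0,\dots,J\}$, let $Z_T$ be the set of patients with no mutation in $F\cup U_0$ and with $y_l=1$ for all $l\in T$. Fix $\mu\in\{\mu^+,\mu^-\}$.

We claim that for $T\subseteq\{1,\dots,J\}$ with $|T|\le t-1$, and for $l\in\{0,\dots,J\}\setminus T$,
\begin{equation}\label{eq:step}
\bigl|\mu(Z_{T\cup\{l\}})-q_l\,\mu(Z_T)\bigr|\le\eta\,q_l\bigl(\mu(Z_T)+q_T\bigr).
\end{equation}
List $B_l$ as $h_1,h_2,\dots$, and let $u_j$ be the measure of the patients in $Z_T$ with no mutation in $h_1,\dots,h_j$. The set measured by $u_{j-1}$ is selected by the pattern with $U=U_0\cup\{h_1,\dots,h_{j-1}\}$ and with the blocks indexed by $T$. The gene $h_j$ is not flagged, and $\beta\le\eta\hat p_{h_j}q_T$ by~\eqref{eq:params}. Therefore
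\[
\bigl|u_j-(1-\hat p_{h_j})u_{j-1}\bigr|\le\eta\,\hat p_{h_j}(u_0+q_T).
\]
Unrolling this recurrence and using $\sum_j\hat p_{h_j}\prod_{j'>j}(1-\hat p_{h_{j'}})=q_l$ proves~\eqref{eq:step}.

Let $\alpha=\mu(Z_\emptyset)\le1$ and $e_T=|\mu(Z_T)/q_T-\alpha|$. Then $e_\emptyset=0$, and~\eqref{eq:step} gives $e_{T\cup\{l\}}\le e_T+\eta(2+e_T)$. Any $T\subseteq\{0,\dots,J\}$ with $|T|\le t$ can be built one index at a time, adding $0$ last if it is present. Hence $e_T\le2((1+\eta)^t-1)\le4t\eta=\delta$.

We now apply Lemma~\ref{lem:robust} twice. The first application is to $(y_0,\dots,y_J)$ under $\mu$ restricted to $Z_\emptyset$, with order $t$. The second is to $(y_1,\dots,y_J)$ under $\mu/q_0$ restricted to $Z_{\{0\}}$, with order $t-1$. Write $\Pi=\prod_{l\ge1}(1-q_l)$. By the choice of $t$ and $\delta$,
\[
|\mu(Z_{\rm none})-\alpha(1-q_0)\Pi|\le c/6,\qquad |\mu(Z_{\rm only})/q_0-\alpha\Pi|\le c/6 .
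\]
Let $\alpha^+$ and $\alpha^-$ be the values of $\alpha$ for the two measures; the numbers $q_l$ are the same for both. The first inequality of~\eqref{eq:signal} gives $(\alpha^--\alpha^+)(1-q_0)\Pi\ge5c/12$, and so $(\alpha^--\alpha^+)\Pi\ge5c/12$. The second gives $(\alpha^--\alpha^+)\Pi<c/3$. This is a contradiction.
\end{proof}

\subsection{Hard instances}

Both constructions use the same survival data: the first $m/2$ patients are uncensored and the others are censored. Put $\omega=\sum_{j\le m/2}1/(m-j+1)$, which lies in $[1/2,\ln2]$. The weights of the first half decrease with $i$ and lie in $[0.3,1]$. The weights of the second half all equal $-\omega$. Let $\sigma_i$ be the sign of $w_i$. Then
\[
W:=\sum_i\sigma_iw_i=\omega m\ge m/2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $r$ be the largest integer with $\gamma\varphi^{-r}\ge20c$, and choose $c_0$ so that $r\ge r_0$. Apply Lemma~\ref{lem:witness} with $\kappa=k-1$ to obtain $p$, $\pi_0$, $\pi_1$ and $\psi$. In particular $\pi_0\ge20c$. Let $\xi=\sqrt{K'k\ln k/m}$, where $K'=K'(c)$ is chosen below and $K$ is then taken large enough. We have $\xi\le1/4$ once $K\ge16K'$. Define
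\[
f(x)=\tfrac14\psi(|x|)+\xi\bigl(\pi_0-\mathbf 1\{x=0\}\bigr),\qquad x\in\{0,1\}^\kappa .
\]
The second term serves only to ensure condition iii). The function $f$ is symmetric, has mean zero under the product measure, and satisfies $|f|\le1/2$. For a unit vector $e_g$,
\[
\pi_0f(0)\le-5c,\qquad \pi_1f(e_g)\ge5c .
\]

Under both distributions, $v$ is mutated exactly in the set $H$ of the first $\lceil m/k\rceil$ patients. Under $\Pnull$, all other entries are independent with mean $p$. Under $\Palt$, choose a uniformly random set $S$ of $\kappa$ neighbors of $v$, and let $\D=S\cup\{v\}$. Independently for each patient $i$, draw the entries in $S$ with density $1+\sigma_if$ relative to the product measure. All remaining entries are independent with mean $p$.

\medskip\noindent\emph{Part a).} Condition iv) holds by construction. Patients in $H$ have positive weight, so $V(\{v\})>0$ and $V(\D)\ge V(S)$. Using $\sum_iw_i=0$ and $|H|\le2m/k$, we compute, for $g\in S$ and $k\ge8/c$:
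\begin{align*}
\E V(S)&=-\pi_0f(0)W\ge2cm,\\
\E[V(\D)-V(\D\setminus\{g\})]&=\frac{\pi_1}{\kappa}\sum_{i\notin H}w_i\bigl(1+\sigma_if(e_g)\bigr)\ge\frac{5cW-2|H|}{\kappa}\ge\frac{2cm}{k},\\
\E[V(\D)-V(S)]&=\pi_0\bigl(1+f(0)\bigr)\sum_{i\in H}w_i\ge\frac{3cm}{k},\\
\E V(\{g\})&=\xi\,p\,\pi_0W\ge10c\,\xi\,pm .
\end{align*}
The last line uses that $\psi(|x|)$ is orthogonal to each coordinate, since $r\ge2$.

Each of these quantities is a sum of independent terms of absolute value at most $1$. The variance is at most $m$ in the first line and $O(rm/k)$ in the others. By Bernstein's inequality, each inequality required by i) and ii) fails with probability $e^{-\Omega(m/k)}$. The inequality $V(\{g\})>0$ fails with probability $e^{-\Omega(\xi^2m/k)}=k^{-\Omega(K')}$. The implied constants depend only on $c$. For large $K'$ and $K$, each of these at most $2k+1$ probabilities is below $k^{-3}$, which proves a).

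\medskip\noindent\emph{Part b).} Under $\Pnull$ the score of a fixed star has mean $\pi_0\sum_{i\in H}w_i\le2m/k\le cm/2$. By Hoeffding's inequality it reaches $cm$ with probability at most $e^{-c^2m/2}$. There are at most $\Delta^k$ stars, and $m\ge Kk\ln\Delta$.

\medskip\noindent\emph{Part c).} All inner products are taken under $\Pnull$. Let $x^i_S$ denote the entries of patient $i$ in $S$. The likelihood ratio is
\[
\E_S\prod_{i=1}^m\bigl(1+\sigma_if(x^i_S)\bigr)=\sum_{I\subseteq[m]}L_I,\qquad L_I=\E_S\prod_{i\in I}\sigma_if(x^i_S).
\]
Averaging $L_I$ over any one column in $I$ gives zero. Hence the $L_I$ are mutually orthogonal, and those with $|I|>d$ are orthogonal to $\tau$. By Cauchy--Schwarz it suffices to show that
\[
\Sigma:=\sum_{1\le|I|\le d}\|L_I\|^2\le4\Delta^{-1/2}.
\]

Let $S'$ be an independent copy of $S$, and let $\ell=|S\cap S'|$. Expand $f$ in the orthonormal $p$-biased Fourier basis, and let $A_j$ be the sum of its squared coefficients of degree $j$. Since $f$ is symmetric,
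\[
\rho(\ell):=\langle f(x_S),f(x_{S'})\rangle=\sum_{j\ge1}A_j\binom\ell j\Big/\binom\kappa j .
\]
We have $\sum_jA_j\le1/4$. Only the second term of $f$ contributes in degrees below $r$, so $\sum_{j<r}A_j\le\xi^2$. Consequently
\[
0\le\rho(\ell)\le\min\Bigl\{1,\ \tfrac14(\ell/\kappa)^r+\xi^2\ell/\kappa\Bigr\},\qquad
\Sigma=\E\sum_{j=1}^d\binom mj\rho(\ell)^j .
\]
For $K\ge8$ and every $l\ge1$,
\[
\Pr(\ell\ge l)\le\binom\kappa l(\kappa/\Delta)^l\le(k^2/\Delta)^l\le\Delta^{-3l/4}.
\]

The case $\ell=0$ contributes nothing to $\Sigma$. Suppose that $1\le\ell\le s$. For large $K$ we have $\kappa^r\ge k^r/2$, and so
\[
m\rho(\ell)\le\ell\Bigl(\frac{ms^{r-1}}{2k^r}+2K'\ln k\Bigr)\le\frac\ell4\ln\Delta,
\]
by the upper bound on $m$ and because $\Delta\ge k^{16K'}$. The inner sum in $\Sigma$ is at most $e^{m\rho(\ell)}$. These values of $\ell$ therefore contribute at most $\sum_{l\ge1}\Delta^{-l/2}\le2\Delta^{-1/2}$.

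If $\ell>s$, the inner sum is at most $m^d\le\Delta^{3s/4}$. These values contribute at most $\Delta^{3s/4}\Delta^{-3(s+1)/4}=\Delta^{-3/4}$. Hence $\Sigma\le3\Delta^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nomas}]
Let $\D=\{g_1,g_2,g_3\}$, and let $p_g=0$ for every passenger. Give the uncensored patients the mutation sets $\{g_1\},\{g_2\},\{g_3\},\D,\D,\D$, repeated cyclically. Divide the censored patients equally among the three pairs in $\D$ and the empty set.

Put $u=W/24\ge m/48$. The positive weights are monotone and bounded, so each of the six residue classes of uncensored patients has weight $2u+O(1)$. Each of the four classes of censored patients has weight $-3u$. Up to $O(1)$, a single driver therefore has score $2u$, a pair of drivers has score $u$, and $\D$ has score $3u$. Conditions i)--iv) hold for large $m$, and $\D$ is the unique maximizer.

NoMAS colors the genes at random with three colors. For each gene and each set of colors it keeps one highest-scoring candidate, and it forms every set of three genes from a stored pair and a single gene. Except with probability $3(2/3)^{n-3}$, every color occurs on some passenger. In that case the pair stored for a driver always contains a passenger, since such a pair scores about $2u$ and a pair of drivers scores about $u$. The pair stored for a passenger contains that passenger. So no stored pair lies in $\D$, and $\D$ is never formed.
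\end{proof}

\end{document}
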